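# Portfolio choice with small market impact costs: a short proof of the corrected Lim–Wimonkittiwat expansion

Claude

*Autonomous unpublished manuscript*

***Abstract*— Market impact prevents an investor from holding the Merton portfolio at all times. For one risky asset with constant coefficients, quadratic utility and a small quadratic penalty on the dollar trading rate, Lim and Wimonkittiwat stated expansions of the value function, the optimal trading rate and the tracking error. We give a short, self-contained proof of their theorem in corrected form. The trading rate formula holds as they stated it. The other two formulas are false in general as printed: both omit a term of leading order, and the tracking error formula also has a spurious factor 1/2. The corrected expansions have explicit remainder orders, and the one for the tracking error holds for both the optimal policy and its leading term. The proof uses completion of squares, estimates for scalar ODEs and a perturbation of the cost.**

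## I. Introduction

Market impact makes fast trading expensive, so an investor must weigh the cost of rebalancing against the cost of straying from the Merton portfolio [1]. Lim and Wimonkittiwat [2] study this trade-off for one risky asset with constant coefficients, quadratic utility, and a quadratic penalty with coefficient $\lambda$ on the dollar trading rate. Their main result [2, Theorem 5.1] describes the value function, the optimal rate and the tracking error as $\lambda\to0$. Its derivation combines a bound stated without proof, a formal calculation with two time scales, and a tracking estimate deferred to a longer paper [3].

This note makes two contributions for that model. The first is a correction. Formulas (32) and (34) of [2] cannot be proved as printed, because they are false in general. We find the correct leading terms and determine exactly when the printed ones hold. We have not been able to consult [3], so these remarks concern [2] only.

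The second is a short proof of all three expansions, with smaller remainders than those in [2] and no extra restrictions on the parameters. We take the Merton holding and the deviation from it as the state, which leaves three scalar ODEs. The proof then has three steps:

1. Nonnegativity of the cost bounds the solutions of the ODEs.
2. One linear estimate, used twice, identifies their leading terms.
3. Adding a constant to the tracking weight reads the tracking error off the value function.

No two-scale ansatz, singular perturbation theorem or limit theorem for the controlled process is needed.

Rigorous expansions for related, more general models rely on viscosity solutions ([4], [5]), convex duality [6], or limits of rescaled control problems [7]. The term missing from [2] is the counterpart of the welfare loss in [4, (1.2)], and its form is not new. For a target that does not depend on the control, [8] gives an exact solution containing a similar term and the hyperbolic tangent, and [9] gives convergence rates. In our problem the target depends on the control through wealth.

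The tools are classical. The reduction to a tracking problem is due to [2]. Completion of squares is standard in stochastic linear-quadratic control [10], and separating fast and slow Riccati coefficients is standard in cheap control [11]. The work closest in method is [12], where variation of constants yields small-cost estimates for a different Riccati system. The last step is the familiar envelope argument. No result from these papers is assumed below.

Section II treats the liquid market. Sections III and IV present the two illiquid models of [2] and relate them. Section V proves the expansions, and Section VI gives direct counterexamples to the printed formulas.

## II. Portfolio Selection in a Liquid Market

### Asset dynamics

Fix $\mu,r\in\mathbb R$ and $\sigma,\eta,T>0$. The risk-free rate is $r$. The risky price is a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, driven by a Brownian motion $w$. Put

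$$\theta=\frac{\mu-r}{\sigma},\qquad \nu=\sigma+\theta,\qquad a=2r-\theta^2,\qquad b=\nu+\theta,$$

and abbreviate $d\tilde w=\theta\,dt+dw$. All expectations are under the original measure. A process is *admissible* if it is progressively measurable and square integrable on $[0,T]\times\Omega$. An admissible dollar holding $\pi$ generates the wealth

$$dx=rx\,dt+\sigma\pi\,d\tilde w. \tag{1}$$

We write $\mathcal LX$ for the drift of an Itô process $X$. All state equations below are linear with admissible inputs, so their solutions have square-integrable suprema. By the Burkholder–Davis–Gundy inequality, the stochastic integrals in Itô's formula for quadratic functions of the state have mean zero.

### The Merton problem

The utility function is $\Phi(x)=x-\frac\eta2x^2$. Define

$$A_M(t)=\eta e^{a(T-t)},\qquad z=\eta^{-1}e^{-r(T-t)}-x,$$

$$V_M(t,x)=\frac1{2\eta}-\frac12A_M(t)z^2,\qquad \pi_M^*(t,x)=\frac\theta\sigma z.$$

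*Proposition 2.1:* For every admissible holding, starting from $x(t)=x$,

$$E\,\Phi(x(T))=V_M(t,x)-\frac12E\int_t^T\sigma^2A_M(s)\{\pi(s)-\pi_M^*(s,x(s))\}^2ds. \tag{2}$$

In particular, $V_M$ and $\pi_M^*$ are the Merton value function and optimal holding.

*Proof:* Since $dz=rz\,dt-\sigma\pi\,d\tilde w$, we have $\mathcal L(z^2)=az^2+(\sigma\pi-\theta z)^2$. Hence $\mathcal L(A_Mz^2)=\sigma^2A_M(\pi-\pi_M^*)^2$. Integrate and use $V_M(T,\cdot)=\Phi$. ∎

## III. Portfolio Selection with Market Impact: Model I

### Trading rate and liquidity costs

Throughout, $0<\lambda\le1$ and $\varepsilon=\sqrt\lambda$. The control is now an admissible dollar trading rate $\rho$, denoted $\bar\rho$ in [2]. Wealth follows (1), the holding follows

$$d\pi=(\rho+\mu\pi)\,dt+\sigma\pi\,dw=(\rho+r\pi)\,dt+\sigma\pi\,d\tilde w,$$

and the value function is

$$V(t,x,\pi)=\sup_\rho E\Big\{\Phi(x(T))-\frac\lambda2\int_t^T\rho^2\,ds\Big\}. \tag{3}$$

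### Target and deviation

Let $m=\pi_M^*(t,x)$ be the target and $y=\pi-m$ the deviation from it. Then

$$dm=rm\,dt-\theta(y+m)\,d\tilde w,\qquad dy=(\rho+ry)\,dt+\nu(y+m)\,d\tilde w, \tag{4}$$

and Itô's formula gives

$$\begin{aligned}
\mathcal L(y^2)&=2\rho y+(a+b^2)y^2+2\nu b\,ym+\nu^2m^2,\\
\mathcal L(ym)&=\rho m-\theta b\,y^2+(2r-\theta b)\,ym,\\
\mathcal L(m^2)&=\theta^2y^2+am^2.
\end{aligned} \tag{5}$$

## IV. Portfolio Selection with Market Impact: Model II

### The tracking problem

Let $q$ be a positive continuous function on $[0,T]$. Start (4) at time $t$ from any $(y,m)\in\mathbb R^2$, and set

$$J_q(\rho)=\frac12E\int_t^T(\lambda\rho^2+qy^2)\,ds,\qquad W_q(t,y,m)=\inf_\rho J_q(\rho). \tag{6}$$

Consider the system

$$\begin{aligned}
-\dot P&=(q-P^2)/\varepsilon+(a+b^2)P-2\theta bQ+\theta^2N,\\
-\dot Q&=-PQ/\varepsilon+\nu bP+(2r-\theta b)Q,\\
-\dot N&=-Q^2/\varepsilon+\nu^2P+aN,
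\end{aligned} \tag{7}$$

with $P(T)=Q(T)=N(T)=0$. It has a unique solution near $T$. The last equation is equivalent to

$$N(t)=\int_t^Te^{a(s-t)}\{\nu^2P(s)-Q(s)^2/\varepsilon\}\,ds. \tag{8}$$

*Proposition 4.1:* On any interval $[t_0,T]$ where the solution of (7) exists,

$$W_q=\frac\varepsilon2(Py^2+2Qym+Nm^2),\qquad \rho^*=-\frac{Py+Qm}{\varepsilon} \tag{9}$$

are the value function and the unique optimal policy of (6). Every admissible $\rho$ satisfies

$$J_q(\rho)=W_q+\frac12E\int_t^T(\varepsilon\rho+Py+Qm)^2ds. \tag{10}$$

Moreover, $P\ge0$, $N\ge0$ and $Q^2\le PN$.

*Proof:* Let $U=\varepsilon(Py^2+2Qym+Nm^2)$. Comparing coefficients with the help of (5) and (7) gives

$$\mathcal LU+\varepsilon^2\rho^2+qy^2=(\varepsilon\rho+Py+Qm)^2.$$

Since $U$ vanishes at $T$, integration gives (10) with $U/2$ in place of $W_q$. The linear feedback $\rho^*$ is admissible, and it is the only control for which the square vanishes almost everywhere. This proves (9) and (10). Finally, $J_q\ge0$, so the quadratic form $U$ is nonnegative. ∎

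### Relationship to Model I

*Theorem 4.1 ([2, Theorem 4.1]):* For $q=\sigma^2A_M$ we have $V=V_M-W_q$, and problems (3) and (6) have the same optimal policies.

*Proof:* By (2), the objective in (3) equals $V_M-J_q(\rho)$ for every admissible $\rho$. ∎

## V. Asymptotic Expansions

We keep the weight general, because we shall vary it to obtain the tracking error. Suppose that $q=g^2$, where $g\in C^1[0,T]$ and, for some $\kappa>0$,

$$\kappa\le g\le1/\kappa,\qquad |\dot g|\le1/\kappa. \tag{11}$$

The constants $C$ and those implicit in $O(\cdot)$ depend only on $\mu,r,\sigma,T,\kappa$. In particular, they do not depend on time, the state or $\varepsilon\in(0,1]$.

*Lemma 5.1:* Under (11), the solution of (7) exists on $[0,T]$, and $P,Q,N$ are $O(1)$.

*Proof:* Suppose the solution exists on $[t_0,T]$, and let $\bar P$ be the maximum of $P$ there. Proposition 4.1 and (8) give $0\le N\le C\bar P$, and then $|Q|\le\sqrt{PN}\le C\bar P$. If $\bar P>0$, it is attained at some $s<T$, where $\dot P(s)\le0$. The first equation of (7) at $s$ yields

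$$\bar P^2\le\kappa^{-2}+C\varepsilon\bar P.$$

Thus $P,Q,N$ are bounded independently of $t_0$ and $\varepsilon$, and the solution extends to $[0,T]$. ∎

Define

$$p(t)=g(t)\tanh\Big(g(t)\frac{T-t}{\varepsilon}\Big),\qquad h(t)=\nu^2\int_t^Te^{a(s-t)}g(s)\,ds.$$

Since $1-\tanh u\le2e^{-2u}$,

$$0\le g(t)-p(t)\le2\kappa^{-1}e^{-2\kappa(T-t)/\varepsilon}. \tag{12}$$

*Proposition 5.1:* Under (11), uniformly on $[0,T]$,

$$P=p+O(\varepsilon),\qquad Q=O(\varepsilon),\qquad N=h+O(\varepsilon).$$

*Proof:* Suppose that

$$-\dot f=-kf/\varepsilon+O(1),\qquad f(T)=0, \tag{13}$$

for a continuous function $k\ge p$. Then $k(s)\ge\kappa\tanh(\kappa(T-s)/\varepsilon)$, so variation of constants gives

$$|f(t)|\le C\int_t^Te^{-\frac1\varepsilon\int_t^sk}\,ds\le C\int_t^T\frac{\cosh(\kappa(T-s)/\varepsilon)}{\cosh(\kappa(T-t)/\varepsilon)}\,ds\le\frac{C\varepsilon}{\kappa}.$$

We apply this estimate twice. With $u=g(t)(T-t)/\varepsilon$,

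$$-\dot p=\frac{q-p^2}{\varepsilon}-\dot g\Big(\tanh u+\frac{u}{\cosh^2u}\Big)=\frac{q-p^2}{\varepsilon}+O(1).$$

By (7) and Lemma 5.1, $f=P-p$ satisfies (13) with $k=P+p\ge p$. Hence $P=p+O(\varepsilon)$. It follows that $PQ/\varepsilon=pQ/\varepsilon+O(1)$, so $f=Q$ satisfies (13) with $k=p$. Hence $Q=O(\varepsilon)$.

Now (8) gives $N(t)=\nu^2\int_t^Te^{a(s-t)}p(s)\,ds+O(\varepsilon)$. By (12), replacing $p$ with $g$ changes the integral by $O(\varepsilon)$. ∎

We can now prove the corrected form of [2, Theorem 5.1].

*Theorem 5.1:* Let $\mu,r\in\mathbb R$, $\sigma,\eta,T>0$ and $0<\lambda\le1$. Put

$$g(t)=\sigma\sqrt{A_M(t)},\qquad m=\pi_M^*(t,x),\qquad y=\pi-m,\qquad R^2=y^2+m^2.$$

For all $t\in[0,T]$ and $x,\pi\in\mathbb R$, the value function of (3) satisfies

$$V(t,x,\pi)=V_M(t,x)-\frac{\sqrt\lambda\,g(t)}2\Big\{\tanh\Big(g(t)\frac{T-t}{\sqrt\lambda}\Big)y^2+\nu^2m^2\int_0^{T-t}e^{as/2}ds\Big\}+O(\lambda R^2), \tag{14}$$

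and the optimal trading rate satisfies

$$\rho^*=\hat\rho+O(R),\qquad \hat\rho(t,x,\pi)=\frac{g(t)}{\sqrt\lambda}\tanh\Big(g(t)\frac{T-t}{\sqrt\lambda}\Big)\{\pi_M^*(t,x)-\pi\}. \tag{15}$$

Let $y_0,m_0,R_0$ be the values of $y,m,R$ at time $0$. If the investor follows either $\rho^*$ or $\hat\rho$, then

$$E\int_0^T\{\pi_M^*(t,x(t))-\pi(t)\}^2dt=\sqrt\lambda\,K\Big\{y_0^2+\nu^2m_0^2\int_0^Te^{3as/2}ds\Big\}+O(\lambda^{3/4}R_0^2), \tag{16}$$

where

$$K=\frac1{2g(0)}\tanh\Big(g(0)\frac T{\sqrt\lambda}\Big).$$

The implicit constants depend only on $\mu,r,\sigma,\eta,T$.

*Proof:* Take $q=g^2=\sigma^2A_M$, which satisfies (11) for some $\kappa$. Since $g(s)=g(t)e^{-a(s-t)/2}$, we have $h(t)=\nu^2g(t)\int_0^{T-t}e^{as/2}ds$. Inserting Proposition 5.1 into (9) and applying Theorem 4.1 proves (14) and (15).

For (16), start at time $0$. We first check that both policies satisfy

$$J_q(\rho)\le W_q+C\varepsilon^2R_0^2. \tag{17}$$

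This is immediate for $\rho^*$. Under $\hat\rho=-py/\varepsilon$ we have $\hat\rho y\le0$, so (5) gives $\mathcal L(R^2)\le CR^2$. By Gronwall's inequality, $E\,R(t)^2\le CR_0^2$. The integrand in (10) is $\{(P-p)y+Qm\}^2\le C\varepsilon^2R^2$, and (17) follows.

Now let $|\delta|\le\delta_0=\frac12\min q$. The functions $\sqrt{q+\delta}$ satisfy (11) with a common $\kappa$. Hence (9), (12) and Proposition 5.1 give, uniformly in $\delta$,

$$2W_{q+\delta}=\varepsilon F(\delta)+O(\varepsilon^2R_0^2),\qquad F(\delta)=y_0^2\sqrt{q(0)+\delta}+\nu^2m_0^2\int_0^Te^{as}\sqrt{q(s)+\delta}\,ds.$$

Fix either policy $\rho$, and let $D=E\int_0^Ty^2dt$ be its tracking error. Using $J_{q+\delta}(\rho)\ge W_{q+\delta}$, (17) and $|F''|\le CR_0^2$, we obtain

$$\delta D=2J_{q+\delta}(\rho)-2J_q(\rho)\ge\varepsilon\delta F'(0)-C(\varepsilon\delta^2+\varepsilon^2)R_0^2.$$

The two choices $\delta=\pm\delta_0\sqrt\varepsilon$ give $|D-\varepsilon F'(0)|\le C\varepsilon^{3/2}R_0^2$. Finally,

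$$F'(0)=\frac1{2g(0)}\Big\{y_0^2+\nu^2m_0^2\int_0^Te^{3as/2}ds\Big\},$$

and $K=1/(2g(0))+O(\varepsilon)$ by (12). This proves (16). ∎

The theorem compares with the statement in [2] as follows.

- Formula (15) is formula (33) of [2], with the remainder $o(1/\sqrt\lambda)$ improved to $O(1)$ at each state.
- Formula (32) of [2] is (14) without the $m^2$ term and with remainder $o(\sqrt\lambda)$. It therefore holds at a given point exactly when $(T-t)\,\nu\,\pi_M^*(t,x)=0$.
- Formula (34) of [2] gives the tracking error as $\sqrt\lambda\,Ky_0^2/2+o(\sqrt\lambda)$. For either policy, this holds exactly when $y_0=0$ and $\nu m_0=0$.
- The $y^2$ term in (14) is the cost of closing the initial gap, and the $m^2$ term is the cost of keeping it small. By (4), the deviation has diffusion coefficient $\nu m$ even when $y=0$.
- The formal calculation in [2] cannot detect the $m^2$ term. Its leading-order equations are unchanged if a quadratic function of $x$, with coefficients depending only on the slow time, is added to $W_q/\sqrt\lambda$. The term $\frac12h(t)m^2$ is such a function. It does not depend on $\pi$, which explains why the trading rate is unaffected.

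## VI. Examples

The first two examples refute the printed formulas without using Section V. The third shows the size of the correction.

### Example 1: the value function

Take $\sigma=2$, $r=1/2$, $\mu=-3/2$ and $\eta=1/4$. Then $\theta=-1$, $\nu=1$, $a=b=0$ and $g=1$. The equation for $Q$ in (7) is homogeneous, so $Q=0$, and (8) becomes

$$N(0)=\int_0^TP(s)\,ds.$$

By (9), formula (32) of [2] would imply that, as $\lambda\to0$, $N(0)\to0$ and $P(s)\to1$ for every $s<T$. Since $P\ge0$, Fatou's lemma would then give $\liminf N(0)\ge T$, a contradiction.

### Example 2: the tracking error

Take $\mu=r=0$, $\sigma=\eta=1$ and $\pi(0)=\pi_0\ne0$. Then $m=0$, $y=\pi$ and $g=1$. Under $\hat\rho$, the first line of (5) integrates to

$$E\,\pi(t)^2=\pi_0^2\,e^t\,\frac{\cosh^2((T-t)/\varepsilon)}{\cosh^2(T/\varepsilon)}.$$

Substituting $t=\varepsilon s$ and using dominated convergence, we find that the tracking error is $\varepsilon\pi_0^2/2+o(\varepsilon)$. Since $K\to1/2$, this agrees with (16). Formula (34) of [2] gives $\varepsilon\pi_0^2/4+o(\varepsilon)$.

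### Example 3: the size of the correction

The simulations in [2] use $r=0.02$, $\mu=0.06$ and $\sigma=0.2$, with time in years. Here $a=0$, $\nu^2=0.16$ and $g$ is constant, so at time $0$

$$V_M-V=\frac{\sqrt\lambda\,g}{2}\big(y_0^2+0.16\,T\,m_0^2\big)+O(\lambda R_0^2).$$

For an investor who starts at the Merton holding, the term missing from [2] is the whole leading-order loss. For one who starts in cash, so that $y_0=-m_0$, it multiplies the leading-order loss by $1+0.16\,T$.

## VII. Conclusion

For the single-asset model of [2] with quadratic utility, we have proved the stated expansion of the optimal trading rate and corrected expansions of the value function and the tracking error. The trading rule and the liquidity time scale $(T-t)/\sqrt\lambda$ found in [2] are confirmed. The loss and the tracking error each contain a further term of order $\sqrt\lambda$, caused by fluctuations of the target. All three expansions follow from elementary estimates for the three scalar equations (7).
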